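\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\so}{\sigma_{\mathsf{SO}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Instance-Optimal Quasi-Monte Carlo for Arbitrary Distributions\\ via Dyadic Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

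\begin{document}
\maketitle

\begin{abstract}
Monte Carlo integration works for any distribution that can be sampled. Quasi-Monte Carlo (QMC) converges faster, but its optimality theory is largely about the uniform distribution. Bansal and Jiang showed how to extract a QMC rule from uniform samples, with error $\tO(\so(f)/n)$ in terms of their smoothed-out variation. We ask what the best possible error is for a given, arbitrary distribution $\mu$ on $[0,1)^d$, and whether samples from $\mu$ suffice to attain it. We prove three results.
\begin{enumerate}
\item We determine, up to logarithmic factors, the minimal error of randomized integration against $\mu$ on Sobolev classes of mixed or isotropic smoothness, in every $L^p$. The answer is an explicit function of the sorted masses of dyadic boxes. Above the smoothness threshold for continuity, nothing is assumed about $\mu$. Otherwise we assume slightly more than boundedness of the integral.
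\item One polynomial-time algorithm attains this error for all these distributions and classes simultaneously. It sees only i.i.d.\ samples and puts nonnegative weights on a few of them. Its competitors may know $\mu$ and the class, and may query $f$ adaptively anywhere.
\item The smoothed-out variation is the only order of mixed smoothness at which the optimal rate does not depend on the distribution. We characterize the distributions with atomless marginals that admit the Bansal--Jiang guarantee, and show that its factor $\log^d n$ is optimal over distributions with H\"older marginals.
\end{enumerate}
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $\mu$ be a probability distribution on $[0,1)^d$. Numerical integration seeks to estimate $\mu(f)=\int f\,d\mu$ from few values of $f$, typically by a rule $Q(f)=\sum_i w_if(\bz_i)$ with error $\err(Q,f):=Q(f)-\mu(f)$. When an evaluation of $f$ is a simulation or an experiment, it costs far more than a sample from $\mu$, and the number of evaluations is the quantity to minimize.

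\head{Monte Carlo Methods.} Averaging $f$ over $n$ independent samples gives mean squared error $\sigma_\mu(f)^2/n$, where $\sigma_\mu(f)$ is the standard deviation of $f$ under $\mu$. This needs no knowledge of $\mu$, and it gains nothing from smoothness.

\head{Quasi-Monte Carlo Methods.} For the uniform distribution, carefully placed points give error $\tO(1/n)$ for integrands of bounded Hardy--Krause variation.\footnote{The dimension is fixed. The notation $\tO(\cdot)$ hides powers of the logarithm of the number of samples, with exponent $O(d)$. Section~\ref{sec:prelims} says what the constants depend on.} Randomized constructions reach the optimal rate $n^{-s-1/2}$ on the Sobolev space $H^s_{\mathsf{mix}}$ of mixed smoothness $s$ \cite{KN17,Ull17}. To use them for another distribution one needs a change of variables, which may be unavailable and may destroy the smoothness.

\head{QMC from Random Samples.} Bansal and Jiang obtained QMC accuracy from samples alone. They measured the integrand by its \emph{smoothed-out variation},
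\[
\so(f)^2=\sum_{\bk\neq\mathbf 0}|\widehat f_{\bk}|^2\prod_{i\in[d]}\max(1,|\bk_i|),
\]
which is the seminorm of $H^{1/2}_{\mathsf{mix}}$.

\begin{theorem}[Bansal and Jiang \cite{BJ25}]\label{thm:BJ}
From $n^2$ independent uniform samples one can select, in $\tO(n^2)$ time, $n$ points whose equal-weight rule satisfies $\E[\err(Q,f)^2]\le\tO(\so(f)^2/n^2)$ for every $f$.
\end{theorem}

Chen, Jha and Jiang \cite{CJJ26} gave a short proof through the Haar decomposition, in which the hidden factor is $O(\log^dn)$. Their analysis is our starting point. Ezeunala, Jha and Jiang \cite{EJJ26} then reduced the number of samples to $(1+\varepsilon)n$.

\head{Beyond the Uniform Distribution.} These three theorems concern the uniform distribution, and \cite{EJJ26} points to the loss of orthogonality of the Haar functions as an obstacle to leaving it. Yet sample access matters most when $\mu$ is unknown, correlated, or concentrated near a set of lower dimension. For general $\mu$, discrepancy theory gives error $\tO(1/n)$ on functions of bounded variation \cite{AD14,ABN18}, and the worst measure is now understood up to about a factor $\sqrt{\log n}$ \cite{Ull26}. Such bounds do not say what is possible for the distribution at hand.

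The natural benchmark, for a class $\cF$ of integrands, is
\[
e_n(\mu,\cF):=\inf_{\mathcal A}\ \sup_{f\in\cF}\ \E\,|\mathcal A(f)-\mu(f)| .
\]
The infimum is over all randomized algorithms that make at most $n$ evaluations. They may know $\mu$ and $\cF$, query any points adaptively, combine the answers nonlinearly, and run for any length of time. What is $e_n(\mu,\cF)$? Can a method that sees only samples, as Monte Carlo does, compete with it?

\head{Our Contribution.} We answer both questions up to logarithmic factors. For a \emph{shape} $\bj\in\mathbb Z_{\ge0}^d$, write $|\bj|=\sum_i\bj_i$, let $\cD_{\bj}$ be the partition into dyadic boxes with sides $2^{-\bj_i}$, and let
\[
\mu_{\bj,1}\ge\mu_{\bj,2}\ge\cdots
\]
be the masses of these boxes in decreasing order, padded with zeros.

We treat all classes of \emph{type $(p,\omega)$}, where $1\le p\le\infty$. Roughly, the component of shape $\bj$ of a function in such a class has $L^p$ norm at most $1/\omega_{\bj}$ (see Definition~\ref{def:type}). Examples are the unit balls of Sobolev spaces of mixed smoothness, with $\omega_{\bj}=2^{s|\bj|}$, and of isotropic smoothness, with $\omega_{\bj}=2^{s\max_i\bj_i}$. The smoothed-out variation is the case $p=2$, $\omega_{\bj}=2^{|\bj|/2}$. Let $p'$ be the conjugate exponent, and put $\beta=\min(1/2,1/p')$ and $b_{\bj}=2^{|\bj|/p}/\omega_{\bj}$. The central quantity is
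\begin{equation}\label{eq:Phi}
\Phi_n(\mu,\cF):=n^{-\beta}\,\sup_{\bj}\ \sup_{k\ge n}\ b_{\bj}\,k^{1/p'}\mu_{\bj,k}.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
For every distribution $\mu$, every class $\cF$ of type $(p,\omega)$ and every $n\ge1$,
\[
e_n(\mu,\cF)\gtrsim\Phi_{2\cdot4^dn}(\mu,\cF).
\]
\end{theorem}

Put $T_{\bj}:=b_{\bj}\|(\mu_{\bj,k})_k\|_{\ell_{p'}}$. The integral can be bounded on $\cF$ only if $\sup_{\bj}T_{\bj}<\infty$ (see Section~\ref{sec:lower}). We call $(\mu,\cF)$ \emph{stable} if there are $B,\eta>0$ with
\begin{equation}\label{eq:stable}
T_{\bj}\le B\,2^{-\eta|\bj|}\qquad\text{for all }\bj .
\end{equation}
Since $T_{\bj}\le b_{\bj}$, \emph{every} distribution is stable for mixed smoothness $s>1/p$ and for isotropic smoothness $s>d/p$, with constants independent of $\mu$.

\begin{theorem}[One rule for all distributions and classes]\label{thm:upper}
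There is a randomized algorithm that takes a budget $n$ and $N\ge2$ i.i.d.\ samples from an unknown distribution $\mu$. In $\tO(N+n^4)$ arithmetic operations, it gives the samples nonnegative weights that sum to one, of which $\tO(n)$ are nonzero. The resulting rule $Q$ is unbiased, and $\E[\err(Q,f)^2]\le\tO(1/n+1/N)\,\sigma_\mu(f)^2$ for all $f\in L^2(\mu)$. Moreover, for every class $\cF$ of type $(p,\omega)$ such that $(\mu,\cF)$ is stable,
\[
\sup_{f\in\cF}\E\,|\err(Q,f)|\le\tO\bigl(\Phi_n(\mu,\cF)+N^{-\gamma}\bigr).
\]
Here $\gamma=1/2$ if $\omega_{\bj}\ge2^{|\bj|/\min(p,2)}$ for all $\bj$, and $\gamma=\min(1,\eta)/4$ in general.
\end{theorem}

The algorithm is told neither $p$ nor $\omega$, only an upper bound $r$ on the order of smoothness. The case $\gamma=1/2$ covers $H^s_{\mathsf{mix}}$ for all $s\ge1/2$. A term $N^{-1/2}$ cannot be avoided in general, because $\mu$ is unknown. Together, the two theorems give instance optimality.

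\begin{corollary}[Instance optimality]\label{cor:instance}
Let $(\mu,\cF)$ be stable. With $\tO(n)$ evaluations, the algorithm has error $\tO(e_n(\mu,\cF)+N^{-\gamma})$ on $\cF$. If $p>1$, $0<\varepsilon<1/2$, and some algorithm attains error $\varepsilon$ with $n^*\ge1$ evaluations, then ours does so, for a suitable budget, with $n^*\,\polylog(1/\varepsilon)$ evaluations and $\varepsilon^{-1/\gamma}\,\polylog(1/\varepsilon)$ samples.
\end{corollary}

The optimal rate can be read off from one series over all dyadic boxes $R$, with $|R|$ denoting volume.

\begin{corollary}[The optimal rate]\label{cor:rate}
Let $\cF$ be the unit ball of $H^s_{\mathsf{mix}}$ with $s>0$, and let $(\mu,\cF)$ be stable. Then $\sup\{a:e_n(\mu,\cF)=O(n^{-a})\}=1/q^*$, where
\[
q^*=\inf\Bigl\{q>0:\ \sum_R\bigl(\mu(R)\,|R|^{s-1/2}\bigr)^q<\infty\Bigr\}.
\]
\end{corollary}

For the uniform distribution this recovers the exponent $s+1/2$. Suppose instead that all binary digits of $\bz\sim\mu$ are independent with bias $\theta$. Then $q^*$ solves $\theta^q+(1-\theta)^q=2^{(s-1/2)q}$. For $s>1/2$, the optimal exponent tends to infinity as $\theta\to0$. For $s<1/2$, it falls below $s+1/2$ as soon as $\theta\ne1/2$. At $s=1/2$ the series is $\sum_R\mu(R)^q$, and each shape contributes exactly $1$ at $q=1$. So $q^*=1$ for \emph{every} stable distribution. The smoothed-out variation is thus the unique order at which the rate does not depend on the distribution.

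At this order equal weights suffice, and we can say exactly how far Theorem~\ref{thm:BJ} extends. Let $m_\mu(\delta)$ be the largest mass of a slab $\{\bz:\bz_i\in I\}$, where $i\in[d]$ and $I$ is an arc of length $\delta$.

\begin{theorem}[The range of the Bansal--Jiang bound]\label{thm:so}
Let $\mu$ have atomless marginals, let $n\ge2$ range over the powers of two, and consider continuous periodic integrands.
\begin{enumerate}
\item[(a)] If $m_\mu(\delta)\le C\exp(-\log^c(1/\delta))$ for some $C,c>0$, then the Bansal--Jiang algorithm, run on $n^2$ samples from $\mu$, satisfies $\E[\err(Q,f)^2]\le\polylog(n)\,\so(f)^2/n^2$. Otherwise, no sequence of unbiased equal-weight $n$-point rules does.
\item[(b)] If $m_\mu(\delta)\le C\delta^c$ for some $C,c>0$, the factor $\polylog(n)$ is $O(\log^dn)$. For each such $\mu$, every algorithm with $n$ evaluations has error $\Omega(1/(n\log^2n))$ on $\{\so(f)\le1\}$.
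\item[(c)] For each $n$ there is a $\mu$ with $m_\mu(\delta)\le9\sqrt\delta$ for which every algorithm with $n$ evaluations has error $\Omega(\log^{d/2}n/n)$ on $\{\so(f)\le1\}$.
\end{enumerate}
\end{theorem}

\head{Earlier Work.} For the uniform distribution, rules that are optimal on many classes at once are due to Krieg and Novak \cite{KN17} and Ullrich \cite{Ull17}. For isotropic smoothness, partitions adapted to a measure go back to Birman and Solomyak \cite{BS67}. Kesseb\"ohmer and Niemann \cite{KN22} relate the resulting approximation rates to the $L^q$-spectrum of the measure, and Dereich and M\"uller-Gronbach \cite{DM15} find the optimal quadrature rates for self-similar distributions. Corollary~\ref{cor:rate} is a multi-parameter relative of these results. Optimal importance sampling \cite{Hin10}, kernel thinning \cite{DM24}, and kernel or positive-weight quadrature on random nodes \cite{HOL22,BRS26,NSU26} apply to non-uniform distributions, with guarantees expressed through a given kernel. To our knowledge, $e_n(\mu,\cF)$ had not been determined for general $\mu$ on classes of mixed smoothness, and no sample-based rule was known to match it for each $\mu$.

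Our rounding step combines ideas from the cube method \cite{DT04}, the edge walk \cite{LM15}, Bansal's iterated rounding with concentration \cite{Ban19}, and recombination \cite{LL12}. The lower bound uses Bakhvalov's method of disjoint bumps \cite{Bak59,Nov88}.

\head{Scope.} We do not determine the logarithmic factors in Theorem~\ref{thm:upper}, and the example in Theorem~\ref{thm:so}(c) shows that $e_n$ can exceed $\Phi_n$ by a factor of order $\log^{d/2}n$. Pairs $(\mu,\cF)$ for which the integral is bounded but \eqref{eq:stable} fails are covered by Theorem~\ref{thm:lower} and not by Theorem~\ref{thm:upper}.

\head{Roadmap.} Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelims} defines the function classes. Section~\ref{sec:main} gives the algorithm, its analysis, the lower bound and the corollaries. Theorem~\ref{thm:so} is proved in Section~\ref{sec:so}. Appendix~\ref{app:classes} checks that the standard spaces fit our definition.

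\section{Overview}\label{sec:overview}

\subsection{The Haar Analysis for the Uniform Distribution}

The Bansal--Jiang algorithm halves its sample repeatedly, with colorings whose discrepancies on dyadic boxes are sub-Gaussian. The analysis of \cite{CJJ26} expands $f$ in the Haar basis, so that the error becomes a linear functional of these discrepancies.

This expansion is an identity of functions, and it stays useful when it is no longer orthogonal. What must change for a general $\mu$ is the algorithm. Boxes of one shape now have very different masses, so samples are not equally valuable. Equal weights also cannot integrate more accurately than about $1/n$ in general, as a distribution with two atoms shows.

\subsection{Our Approach}

\head{One Shape at a Time.} Write $f=\sum_{\bj}\Delta_{\bj}f$, where $\Delta_{\bj}f$ is a polynomial on each box of $\cD_{\bj}$. Integrating $\Delta_{\bj}f$ resembles computing $\sum_k\mu_{\bj,k}c_k$ for an unknown vector $c$ in an $\ell_p$ ball of radius $b_{\bj}$. Only polylogarithmically many shapes matter, so we can afford a budget of $n$ for each.

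\head{Sampling by Rank.} The $n$ heaviest boxes of a shape should be integrated exactly. A box of rank $k>n$ is one of $k$ boxes that are at least as heavy, and no algorithm can visit a typical one of these with probability more than about $n/k$. We visit it at least about that often. This costs only $\sum_kn/k=O(n\log N)$ evaluations. The allocation does not involve $\omega$, which rescales all boxes of a shape by the same factor, and it turns out to be good for every $p$. This is why there is no trade-off between classes.

\head{One Set of Weights.} We cannot compute the components $\Delta_{\bj}f$, since we evaluate $f$ only at samples, and these may all lie on a curve. So one set of weights must serve all shapes. We round the empirical distribution at random, preserving its polynomial moments on all top-ranked boxes. On every other function, the rounding has nearly the variance of independent sampling.

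\section{Preliminaries}\label{sec:prelims}

\head{Basic Notation.} We identify $[0,1)^d$ with the torus. Non-periodic Sobolev functions on a cube are included by scaling the cube into $[1/4,3/4]^d$ and extending them. The norm $\|\cdot\|_p$ of a function always refers to Lebesgue measure. An integer $r\ge1$ is fixed throughout. Implicit constants depend on $d$, $r$ and the constant $\kappa$ of Definition~\ref{def:type}. In upper bounds they may also depend on $B$ and $\eta$.

\head{Higher-Order Haar Decomposition.} Let $P_j$ be the orthogonal projection of $L^2([0,1))$ onto the functions that are polynomials of degree less than $r$ on each half-open dyadic interval of length $2^{-j}$. Put $P_{-1}=0$ and
\[
\Delta_{\bj}=\bigotimes_{i\in[d]}(P_{\bj_i}-P_{\bj_i-1}).
\]
For $r=1$ this is the Haar decomposition, and in general it is that of Alpert \cite{Alp93}. The $P_j$ are local, reproduce polynomials of degree less than $r$, and are uniformly bounded on every $L^p$. In particular, for continuous $f$ the sums $\sum_{\bj\in\{0,\dots,J\}^d}\Delta_{\bj}f$ converge uniformly to $f$.

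On each $R\in\cD_{\bj}$, the function $\Delta_{\bj}f$ is a polynomial of degree less than $r$ in each variable. By equivalence of norms and scaling, the amplitudes $c_R=\sup_R|\Delta_{\bj}f|$ satisfy
\begin{equation}\label{eq:amp}
\|(c_R)_{R\in\cD_{\bj}}\|_{\ell_p}\lesssim2^{|\bj|/p}\|\Delta_{\bj}f\|_p .
\end{equation}

\head{Function Classes.} We need one condition for upper bounds and one for lower bounds.

\begin{definition}\label{def:type}
Let $1\le p\le\infty$ and $\omega:\mathbb Z_{\ge0}^d\to[1,\infty)$. A set $\cF$ of continuous periodic functions has \emph{type $(p,\omega)$} if the following hold for some $\kappa\ge1$ and every shape $\bj$.
\begin{enumerate}
\item[(i)] Every $f\in\cF$ has $\|\Delta_{\bj}f\|_p\le\kappa/\omega_{\bj}$.
\item[(ii)] $\cF$ contains every smooth $g$ with $\|\partial^\alpha g\|_p\le2^{\langle\alpha,\bj\rangle}/(\kappa\omega_{\bj})$ for all $\alpha\in\{0,\dots,r\}^d$.
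\end{enumerate}
\end{definition}

For a frequency $\bk\in\mathbb Z^d$, let $\bm(\bk)$ be the shape with entries $\lfloor\log_2\max(1,|\bk_i|)\rfloor$, and put
\[
\|f\|_\omega^2=\sum_{\bk}\omega_{\bm(\bk)}^2|\widehat f_{\bk}|^2 .
\]
The choice $\omega_{\bj}=2^{s|\bj|}$ gives $H^s_{\mathsf{mix}}$. For $s=1/2$ we have $\|f\|_\omega^2\asymp|\widehat f_{\mathbf 0}|^2+\so(f)^2$. Our weights sum to one, so adding a constant to $f$ does not change the error, and our upper bounds also apply to the corresponding seminorms. The next proposition is standard and is proved in Appendix~\ref{app:classes}.

\begin{proposition}\label{prop:classes}
The following sets of continuous functions have type $(p,\omega)$.
\begin{enumerate}
\item[(a)] $\{f:\|\partial^\alpha f\|_p\le1\text{ whenever }\max_i\alpha_i\le s\}$, for an integer $s\le r$, with $\omega_{\bj}=2^{s|\bj|}$.
\item[(b)] $\{f:\|\partial^\alpha f\|_p\le1\text{ whenever }\sum_i\alpha_i\le s\}$, for an integer $s\le r$, with $\omega_{\bj}=2^{s\max_i\bj_i}$.
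\item[(c)] $\{f:\|f\|_\omega\le1\}$, with $p=2$, whenever $1\le\omega_{\bj+\mathbf e_i}/\omega_{\bj}\le2^r$ for all $\bj$ and $i$.
\end{enumerate}
Moreover, $\sum_{\bj\ne\mathbf 0}2^{|\bj|}\|\Delta_{\bj}f\|_2^2\lesssim\so(f)^2$.
\end{proposition}

For $r=1$, the last inequality bounds the Haar--Besov seminorm of \cite{CJJ26} on a fixed grid. We therefore need no random shift.

\section{Algorithm and Analysis}\label{sec:main}

\subsection{Algorithm}

\head{The Setup.} The algorithm uses the following rounding procedure, which we construct in Section~\ref{sec:rounding}.

\begin{theorem}[Balanced rounding]\label{thm:round}
Let $N\ge2$ and $\pi\in(0,1]^N$. Let $v_1,\dots,v_m\in\R^N$ have $\mathsf{nnz}$ nonzero entries in total. In $O((N+\mathsf{nnz}+m^4)\log N)$ arithmetic operations, one can sample $x\in[0,1]^N$ such that:
\begin{enumerate}
\item[(a)] $\E x=\pi$, and $\langle v_a,x\rangle=\langle v_a,\pi\rangle$ for all $a\in[m]$;
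\item[(b)] $x$ has at most $2\|\pi\|_1+8(m+1)$ nonzero entries;
\item[(c)] $\Var\langle u,x\rangle\le O(\log N)\sum_{i:\pi_i\le1/2}\pi_iu_i^2$ for every $u\in\R^N$.
\end{enumerate}
\end{theorem}

\subsubsection{Algorithm Description}

Let $\nu$ be the empirical distribution of the samples $\bz_1,\dots,\bz_N$. Put $J=\lceil\log_2^2N\rceil$ and $\mathcal J=\{0,\dots,J\}^d$.
\begin{enumerate}
\item For each $\bj\in\mathcal J$, sort the occupied boxes of $\cD_{\bj}$ by decreasing empirical mass. Call them $R_{\bj,1},R_{\bj,2},\dots$, so that $\nu(R_{\bj,k})=\nu_{\bj,k}$. Let $k(\bj,i)$ be the rank of the box that contains $\bz_i$.
\item Set
\[
\pi_i=\min\Bigl\{1,\ \sum_{\bj\in\mathcal J}\frac{n}{k(\bj,i)\cdot N\nu_{\bj,k(\bj,i)}}\Bigr\}.
\]
\item For each $\bj\in\mathcal J$, each occupied box $R=R_{\bj,k}$ with $k\le n$, and each monomial $q$ of degree less than $r$ in each variable, form the vector $(q(\bz_i)1_R(\bz_i)/\pi_i)_{i\in[N]}$. Apply Theorem~\ref{thm:round} to $\pi$ and these vectors, obtaining $x$.
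\item Output the rule $Q(f)=\sum_iw_if(\bz_i)$ with $w_i=x_i/(N\pi_i)$.
\end{enumerate}

The box $R_{\bj,k}$ holds $N\nu_{\bj,k}$ samples, so $\|\pi\|_1\le|\mathcal J|\,n(1+\ln N)$. There are at most $|\mathcal J|\,nr^d$ vectors, with at most $|\mathcal J|\,Nr^d$ nonzero entries in total. This gives the claimed running time and number of evaluations. The other properties that we need are the following.

\begin{proposition}\label{prop:basic}
Condition on the samples. For every function $g$ and every $\bj\in\mathcal J$:
\begin{enumerate}
\item[(a)] $\E Q(g)=\nu(g)$ and $\E|Q(g)-\nu(g)|\le2\nu(|g|)$.
\item[(b)] $Q(g)=\nu(g)$ if $g=q1_{R_{\bj,k}}$, where $k\le n$ and $q$ is a polynomial of degree less than $r$ in each variable. In particular, $\sum_iw_i=1$.
\item[(c)] $\displaystyle\Var Q(g)\lesssim\frac{\log N}{n}\sum_kk\,\nu_{\bj,k}\;\nu\bigl(g^21_{R_{\bj,k}}\bigr)$.
\end{enumerate}
\end{proposition}

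\begin{proof}
We have $Q(g)=\langle u,x\rangle$ with $u_i=g(\bz_i)/(N\pi_i)$. Parts (a) and (b) follow from Theorem~\ref{thm:round}(a) and $w_i\ge0$. The shape $\mathbf 0$ gives $\sum_iw_i=1$. For (c), suppose that $\pi_i\le1/2$ and $\bz_i\in R_{\bj,k}$. Then $\pi_i\ge n/(kN\nu_{\bj,k})$, so $\pi_iu_i^2\le k\nu_{\bj,k}\,g(\bz_i)^2/(nN)$. Now apply Theorem~\ref{thm:round}(c).
\end{proof}

\subsection{Analysis}

\head{Roadmap.} We first deduce Theorem~\ref{thm:upper} from a bound for a single shape. We then prove that bound, and finally the rounding theorem. Fix $\mu$ and a class $\cF$ of type $(p,\omega)$, write $\Phi_n=\Phi_n(\mu,\cF)$, and put
\[
E_{\bj}=b_{\bj}\Bigl(N^{-1/2}+N^{-1}\min(N,2^{|\bj|})^{1/p'}\Bigr).
\]

\begin{lemma}\label{lem:shape}
Let $f\in\cF$. For every shape $\bj$ we have $\mu(|\Delta_{\bj}f|)\lesssim T_{\bj}$. For every $\bj\in\mathcal J$,
\[
\E\,|\err(Q,\Delta_{\bj}f)|\lesssim\log N\cdot\bigl(\Phi_n+(1+|\bj|)E_{\bj}\bigr).
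\]
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

The rule is unbiased by Proposition~\ref{prop:basic}(a). Apply Proposition~\ref{prop:basic}(c) with $\bj=\mathbf 0$ and $g=f-\mu(f)$, and add the variance of $\nu(f)$. This gives $\E[\err(Q,f)^2]\le(1/N+O(\log N)/n)\,\sigma_\mu(f)^2$.

Now let $f\in\cF$. Proposition~\ref{prop:basic}(a) gives $\E|Q(g)|\le\mu(|g|)$, so $\E|\err(Q,g)|\le2\mu(|g|)$ for every $g$. By the uniform convergence of the decomposition and Lemma~\ref{lem:shape}, every $\mathcal J'\subseteq\mathcal J$ satisfies
\begin{equation}\label{eq:sum}
\E\,|\err(Q,f)|\lesssim\log N\sum_{\bj\in\mathcal J'}\bigl(\Phi_n+(1+|\bj|)E_{\bj}\bigr)+\sum_{\bj\notin\mathcal J'}T_{\bj}.
\end{equation}

In general, take $\mathcal J'=\{\bj:2^{|\bj|}\le N^{1/4}\}$. Since $b_{\bj}\le2^{|\bj|/p}$, these shapes have $E_{\bj}\le2N^{-1/4}$. By \eqref{eq:stable}, the last sum in \eqref{eq:sum} is $\tO(N^{-\eta/4})$.

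If $\omega_{\bj}\ge2^{|\bj|/\min(p,2)}$, take $\mathcal J'=\mathcal J$. The last sum is then $O(1/N)$, because $J\ge\log_2^2N$. It remains to see that $E_{\bj}\le2N^{-1/2}$. For $p\le2$, this follows from $b_{\bj}\le1$ and $1/p'\le1/2$. For $p>2$, it follows from
\[
b_{\bj}\le2^{-|\bj|(1/2-1/p)}\qquad\text{and}\qquad\min(N,2^{|\bj|})^{1/p'}\le N^{1/2}\,2^{|\bj|(1/2-1/p)}.\tag*{$\square$}
\]

\subsubsection{Bounding the Error on One Shape}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Put $g=\Delta_{\bj}f$. By \eqref{eq:amp} and Definition~\ref{def:type}(i), its amplitudes satisfy $\|(c_R)\|_{\ell_p}\lesssim b_{\bj}$. H\"older's inequality gives $\mu(|g|)\le\sum_R\mu(R)c_R\lesssim T_{\bj}$, which is the first claim. We also have $\sup|g|\lesssim b_{\bj}$, so
\begin{equation}\label{eq:mc}
\E\,|\nu(g)-\mu(g)|\lesssim b_{\bj}N^{-1/2}.
\end{equation}

\head{The Rounding Error.} Condition on the samples. Abbreviate $\nu_k=\nu_{\bj,k}$ and $c_k=c_{R_{\bj,k}}$, and put $\Lambda=\sup_{k>n}k^{1/p'}\nu_k$. We claim that
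\begin{equation}\label{eq:cond}
\E\,|Q(g)-\nu(g)|\lesssim\log N\cdot n^{-\beta}\,b_{\bj}\,\Lambda .
\end{equation}
By homogeneity, it suffices to prove this without the factor $b_{\bj}$ when $\|c\|_{\ell_p}\le1$. By Proposition~\ref{prop:basic}(b), we may discard the boxes of rank at most $n$. All sums below are over occupied ranks, so $n<k\le N$. By Proposition~\ref{prop:basic}(c), the restriction of $g$ to the boxes with ranks in a set $U$ contributes variance at most a constant times
\begin{equation}\label{eq:var}
\frac{\log N}{n}\sum_{k\in U}k\,\nu_k^2c_k^2\le\frac{\Lambda^2\log N}{n}\sum_{k\in U}k^{2/p-1}c_k^2 .
\end{equation}

If $p\ge2$, let $U$ contain all ranks. By H\"older's inequality, the last sum is at most $(\sum_k1/k)^{1-2/p}\le1+\ln N$. This gives \eqref{eq:cond} with $\beta=1/2$.

If $p<2$, let $U=\{k:c_k\le(n/k)^{1/p}\}$. For $k\in U$ we have $k^{2/p-1}c_k^2\le n^{2/p-1}c_k^p$, so \eqref{eq:var} is at most $\Lambda^2n^{-2/p'}\log N$. For $k\notin U$ we have $c_k\le c_k^p(k/n)^{1/p'}$. By Proposition~\ref{prop:basic}(a), these boxes contribute at most
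\[
2\sum_{k\notin U}\nu_kc_k\le2\Lambda n^{-1/p'}\sum_kc_k^p\le2\Lambda n^{-1/p'} .
\]
This gives \eqref{eq:cond} with $\beta=1/p'$.

\head{From Empirical to True Masses.} Let $Z=\max_{R\in\cD_{\bj}}(N\nu(R)-2N\mu(R))_+$. Each count $N\nu(R)$ is binomial, so $\E e^{N\nu(R)}\le e^{(e-1)N\mu(R)}\le e^{2N\mu(R)}$. Hence $\E e^Z\le1+2^{|\bj|}$, and $\E Z\le1+|\bj|$ by Jensen's inequality.

The bound $\nu(R)\le2\mu(R)+Z/N$ holds for all $R$, so it survives sorting: $\nu_k\le2\mu_{\bj,k}+Z/N$. Also $\nu_k=0$ for $k>\min(N,2^{|\bj|})$. Therefore
\[
n^{-\beta}b_{\bj}\,\E\Lambda\le2\Phi_n+(1+|\bj|)\,b_{\bj}N^{-1}\min(N,2^{|\bj|})^{1/p'} .
\]
Combining this with \eqref{eq:mc} and \eqref{eq:cond} proves the lemma.
\end{proof}

\subsubsection{Balanced Rounding}\label{sec:rounding}

We begin with a partial coloring that respects linear constraints and has bounded covariance.

\begin{lemma}\label{lem:partial}
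Let $W\subseteq\R^K$ be a subspace of dimension at least $3K/4$. In $O(K^4)$ operations, one can sample $y\in W\cap[-1,1]^K$ with at least $K/2$ coordinates in $\{\pm1\}$, such that $\E y=0$ and $\E yy^\top\preceq4I$.
\end{lemma}

\begin{proof}
Start at $y=0$, and call a coordinate frozen once it reaches $\pm1$. While fewer than $K/2$ coordinates are frozen, perform the following step $t$.

Let $W_t$ consist of the vectors of $W$ that vanish on the frozen coordinates. Then $\dim W_t>K/4$. Take an orthonormal basis $(u_a)$ of $W_t$. Let $\delta_a^+,\delta_a^->0$ be the largest steps for which $y+\delta_a^+u_a$ and $y-\delta_a^-u_a$ lie in the cube. Choose $a$ with probability $\tau_t/(\delta_a^+\delta_a^-)$, where $\tau_t$ is the normalizing constant. Move to $y+\delta_a^+u_a$ with probability $\delta_a^-/(\delta_a^++\delta_a^-)$, and to $y-\delta_a^-u_a$ otherwise.

Every step freezes a new coordinate and costs $O(K^3)$. Given $a$, the increment has mean zero and second moment $\delta_a^+\delta_a^-u_au_a^\top$. Averaging over $a$, its covariance is $\tau_t$ times the orthogonal projection onto $W_t$. Thus the final point satisfies
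\[
K\ge\E\|y\|_2^2=\E\sum_t\tau_t\dim W_t\ge\frac K4\,\E\sum_t\tau_t ,
\]
and so $\E yy^\top\preceq(\E\sum_t\tau_t)I\preceq4I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Add the all-ones vector to the constraints, and put $K=4(m+1)$. Start with $x=\pi$, and call $i$ active if $0<x_i\le1/2$. As long as the number $M$ of active indices is at least $2K$, perform the following round.

Let $\ell=\lfloor M/(2K)\rfloor$. Arrange $2K\ell\ge M/2$ active indices into groups $G_1,\dots,G_K$, each consisting of $\ell$ pairs. Independently for each pair $\{i,i'\}$, choose a uniform sign $\epsilon_i$ and put $\epsilon_{i'}=-\epsilon_i$. Let
\[
W=\Bigl\{y\in\R^K:\ \sum_{h\in[K]}y_h\sum_{i\in G_h}\epsilon_ix_iv(i)=0\ \text{ for every constraint vector }v\Bigr\}.
\]
Then $\dim W\ge3K/4$. Draw $y$ from Lemma~\ref{lem:partial}, and replace $x_i$ by $x_i(1+\epsilon_iy_h)$ for each $i\in G_h$.

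A round keeps $x$ in $[0,1]^N$, preserves all constraints, and has conditional mean zero. This proves (a). A group with $|y_h|=1$ sets one index of each pair to zero, so at least $K\ell/2\ge M/8$ indices become zero. Inactive indices never change. Hence there are $O(\log N)$ rounds, each costing $O(N+\mathsf{nnz}+m^4)$. At the end, fewer than $2K$ indices are active, and at most $2\|x\|_1=2\|\pi\|_1$ entries exceed $1/2$. This proves (b).

For (c), fix the past and the signs. The increment of $\langle u,x\rangle$ in a round has second moment at most $4\sum_h(\sum_{i\in G_h}\epsilon_ix_iu_i)^2$. The average of this over the signs is
\[
4\sum_{\text{pairs }\{i,i'\}}(x_iu_i-x_{i'}u_{i'})^2\le8\sum_{i\text{ active}}x_i^2u_i^2\le4\sum_{i:\pi_i\le1/2}x_iu_i^2 .
\]
Since $\E x_i=\pi_i$ at all times, and martingale increments are orthogonal, summing over the rounds gives (c).
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

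\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\bj$ and $k\ge2\cdot4^dn$ with $t:=\mu_{\bj,k}>0$. It suffices to show that $e_n(\mu,\cF)\gtrsim n^{-\beta}b_{\bj}k^{1/p'}t$.

\head{Disjoint Bumps.} For $R\in\cD_{\bj}$, take a smooth product function $0\le\phi_R\le1$ that equals $1$ on $R$ and has $\|\partial^\alpha\phi_R\|_\infty\lesssim2^{\langle\alpha,\bj\rangle}$ for $\alpha\in\{0,\dots,r\}^d$. In a coordinate with $\bj_i\le1$, its factor is the constant $1$. In any other coordinate, its factor is supported inside the concentric triple of the side of $R$.

Color each box by its position modulo $4$ in each coordinate. Two distinct boxes of the same color are at least four positions apart in some coordinate, so their bumps have disjoint supports. Each support has volume at most $3^d2^{-|\bj|}$. For boxes of one color, we therefore have
\[
\Bigl\|\partial^\alpha\sum_Rc_R\phi_R\Bigr\|_p\lesssim2^{\langle\alpha,\bj\rangle}\,2^{-|\bj|/p}\,\|c\|_{\ell_p}.
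\]
By Definition~\ref{def:type}(ii), there is a constant $c_0>0$ such that
\begin{equation}\label{eq:bumps}
\sum_Rc_R\phi_R\in\cF\qquad\text{whenever }\|c\|_{\ell_p}\le c_0b_{\bj}.
\end{equation}

Among the $k$ heaviest boxes, at least $k/4^d\ge2n$ share a color. Form $2n$ disjoint blocks of $\ell$ such boxes each, where $\ell\ge k/(4^{d+1}n)$ is an integer. For the $m$th block, let $G_m$ be the sum of $t\phi_R/\mu(\phi_R)$ over its boxes. The $G_m$ have disjoint supports, and $\mu(G_m)=\ell t$. Since $\mu(\phi_R)\ge\mu(R)\ge t$, \eqref{eq:bumps} shows that
\[
f_a:=\sum_{m=1}^{2n}a_mG_m\in\cF\qquad\text{whenever }\|a\|_{\ell_p}\le\rho:=c_0b_{\bj}\ell^{-1/p}.
\]
A value of $f_a$ depends on at most one coordinate of $a$.

\head{Hard Inputs.} We choose $a$ at random. After fixing its random bits, we may regard the algorithm as a deterministic one that reads at most $n$ coordinates of $a$.

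If $p\ge2$, let the $a_m=\pm\rho(2n)^{-1/p}$ have independent uniform signs. Given what the algorithm has read, at least $n$ signs remain independent and uniform. By symmetry and Khintchine's inequality, the expected error is at least a constant times
\[
\rho\,n^{-1/p}\,\ell t\,\sqrt n=c_0b_{\bj}\,t\,(\ell n)^{1/p'}n^{-1/2}\gtrsim n^{-1/2}b_{\bj}k^{1/p'}t .
\]

If $p<2$, let $a=\pm\rho\,\mathbf e_m$, with a uniform sign and a uniform index $m$. With probability at least $1/2$, the index $m$ is not among those read on the input $0$. In that case the output does not depend on the sign. So the expected error is at least $\rho\ell t/2\gtrsim b_{\bj}t\,(k/n)^{1/p'}$.
\end{proof}

Taking $c\ge0$ in \eqref{eq:bumps} to be dual to the masses of the best color also gives $\sup_{f\in\cF}\mu(f)\gtrsim T_{\bj}$. This is the necessary condition stated before \eqref{eq:stable}.

\subsection{Instance Optimality and the Optimal Rate}

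\begin{proof}[Proof of Corollary~\ref{cor:instance}]
For the first claim, use the budget $2\cdot4^dn$ and combine Theorems~\ref{thm:lower} and~\ref{thm:upper}.

For the second, put $n_1=2\cdot4^dn^*$, so that $\Phi_{n_1}\lesssim\varepsilon$ by Theorem~\ref{thm:lower}. Choose $N=\varepsilon^{-1/\gamma}\polylog(1/\varepsilon)$ so that the term $\tO(N^{-\gamma})$ is at most $\varepsilon/2$. By \eqref{eq:Phi}, we have $\Phi_{Ln_1}\le L^{-\beta}\Phi_{n_1}$ for integers $L\ge1$, and $\beta>0$ since $p>1$. So a budget $Ln_1$ with $L=\polylog(1/\varepsilon)$ makes the other term at most $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $p=2$ and $b_{\bj}=|R|^{s-1/2}$ for $R\in\cD_{\bj}$, so the series is $\sum_{\bj,k}(b_{\bj}\mu_{\bj,k})^q$. By \eqref{eq:stable}, it converges for $q=2$.

Suppose that it converges for some $q\le2$. Then $b_{\bj}\mu_{\bj,k}=O(k^{-1/q})$ uniformly in $\bj$, and so $\Phi_n=O(n^{-1/q})$. An algorithm that knows $\mu$ can draw its own samples. Theorem~\ref{thm:upper}, with $N$ a large power of $n$, gives $e_n=O(n^{-a})$ for every $a<1/q$.

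Conversely, suppose that $e_n=O(n^{-a})$ with $a>0$. Since $b_{\bj}\mu_{\bj,k}\le\Phi_k$, Theorem~\ref{thm:lower} and \eqref{eq:stable} give
\[
b_{\bj}\mu_{\bj,k}=O\bigl(\min\{k^{-a},2^{-\eta|\bj|}\}\bigr)=O\bigl(k^{-(1-\delta)a}\,2^{-\delta\eta|\bj|}\bigr)
\]
for every $\delta\in(0,1)$. Hence the series converges for every $q>1/a$.
\end{proof}

\section{The Smoothed-Out Variation for General Distributions}\label{sec:so}

We now prove Theorem~\ref{thm:so}. In this section $r=1$, $p=2$ and $\omega_{\bj}=2^{|\bj|/2}$, so $b_{\bj}=1$. Constants may depend on $C$ and $c$.

\subsection{The Upper Bounds}

We follow \cite{CJJ26}. Given a depth $h\ge1$ and the current set $A_t$, assign to each $\bz\in A_t$ the vector $v_{\bz}$ that consists of the unit vector $\mathbf e_{\bz}\in\R^{A_t}$ and the indicators $1_R(\bz)$ of all boxes with shapes in $\{0,\dots,h\}^d$. Then $\|v_{\bz}\|_2^2\lesssim h^d$. The Bansal--Jiang algorithm starts from $|A_0|=n^2$. It draws a balanced, symmetric signing $x_t$ with
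\begin{equation}\label{eq:gsw}
\E\Bigl\langle\theta,\sum_{\bz\in A_t}x_t(\bz)v_{\bz}\Bigr\rangle^2\lesssim h^d\|\theta\|_2^2\qquad\text{for all }\theta,
\end{equation}
keeps the points of sign $+1$, and repeats until $n$ points remain. Any signing with these properties will do. For instance, the Gram--Schmidt walk \cite{BDGL18} signs vectors of norm at most $1$ so that their signed sum is $O(1)$-sub-Gaussian. Pair up the points, apply the walk to the rescaled differences of their vectors, and multiply by a global random sign.

Assume $\widehat f_{\mathbf 0}=0$, and write $\Delta_{\bj}f=\sum_{R\in\cD_{\bj}}a_R1_R$. Proposition~\ref{prop:classes} gives $\sum_Ra_R^2\lesssim\so(f)^2$, where the sum is over all dyadic boxes. Each box lies in a slab as thin as its shortest side, so
\begin{equation}\label{eq:slab}
\|\Delta_{\bj}f\|_{L^2(\mu)}\lesssim m_\mu\bigl(2^{-\max_i\bj_i}\bigr)^{1/2}\so(f).
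\end{equation}
Let $g=f-\sum_{\bj\in\{0,\dots,h\}^d}\Delta_{\bj}f$. Under the hypothesis of (a), summing \eqref{eq:slab} gives $\|f\|_{L^2(\mu)}\lesssim\so(f)$. It also gives $\|g\|_{L^2(\mu)}\lesssim\so(f)/\sqrt n$ for some $h=\polylog(n)$. Under the hypothesis of (b), $h=O(\log n)$ suffices.

Apply \eqref{eq:gsw} with $\theta=((g(\bz))_{\bz},(a_R)_R)$. By symmetry of the signings, $\E\sum_{\bz\in A_t}g(\bz)^2=|A_t|\,\mu(g^2)$. The averages of $f$ over the sets $A_t$ form a martingale with increments $|A_t|^{-1}\sum_{\bz}x_t(\bz)f(\bz)$. Therefore
\[
\E[\err(Q,f)^2]\lesssim\frac{\mu(f^2)}{n^2}+\sum_t\frac{h^d\bigl(\so(f)^2+|A_t|\,\mu(g^2)\bigr)}{|A_t|^2}\lesssim\frac{h^d\,\so(f)^2}{n^2}.
\]
This proves the upper bounds in (a) and (b).

\subsection{The Lower Bounds}

Bumps of different shapes are almost orthogonal.

\begin{lemma}\label{lem:orth}
Let $S$ be a finite set of shapes. Suppose that smooth functions $g_{\bj}$, $\bj\in S$, satisfy $\|\partial^\alpha g_{\bj}\|_2\le A\,2^{\langle\alpha,\bj\rangle-|\bj|/2}$ for all $\alpha\in\{0,1\}^d$. Then $\|\sum_{\bj\in S}g_{\bj}\|_\omega^2\lesssim A^2|S|$.
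\end{lemma}

\begin{proof}
Let $\Pi_{\bm}$ project onto the frequencies with $\bm(\bk)=\bm$. Use the hypothesis with $\alpha_i=1$ exactly when $\bm_i>\bj_i$. This gives $2^{|\bm|/2}\|\Pi_{\bm}g_{\bj}\|_2\le A\,2^{-\|\bm-\bj\|_1/2}$. Sum over $\bj\in S$, and bound the $\ell_2$ norm in $\bm$ by Young's convolution inequality.
\end{proof}

Fix a smooth $0\le\phi\le1$ that is supported in $[-1/2,1/2]$ and equals $1$ on $[-1/4,1/4]$. For integers $a,L\ge1$, define on the circle
\[
\psi_{a,L}(z)=\frac1L\sum_{\ell=a}^{a+L-1}\phi(2^\ell z),\qquad|z|\le1/2 .
\]
This function is supported on the arc of length $2^{-a}$ centered at $0$, and equals $1$ on the concentric arc of length $2^{-a-L}$.

\head{Necessity in (a).} Suppose that there are unbiased equal-weight rules with $\E[\err(Q,f)^2]\le C_1(\log n)^D\so(f)^2/n^2$. Since the marginals are atomless, we can fix $\ell_0\ge1$ with $m_\mu(2^{-\ell_0})\le1/8$.

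Consider a slab of width $2^{-H}$ and mass $t>0$, centered at $y$ in coordinate $i$, with $H>\ell_0$. Let $t_\ell$ be the mass of the concentric slab of width $2^{-\ell}$. Put $u=\lceil\log_2(1/t)\rceil$ and $L=\lfloor(H-\ell_0)/u\rfloor$. We show that $L=O(u^D)$, and may assume that $L\ge1$.

The mass cannot drop by more than half in each of $u$ consecutive runs of $L$ levels. So there is an $a$ with $\ell_0\le a\le H-L$ and $t_{a+L}\ge t_a/2$. Choose a power of two $n$ with $1/8<nt_a\le1/4$. Then $2\le n\le1/t$. Let $f(\bz)=\psi_{a,L}(\bz_i-y)$, so that $\so(f)^2\lesssim1/L$ by Lemma~\ref{lem:orth}.

The variable $X=nQ(f)$ is a sum of $n$ nonnegative values of $f$. By unbiasedness, $\E X^2\ge n\mu(f^2)$. By Cauchy--Schwarz, $(\E X)^2\le n^2t_a\,\mu(f^2)$. Hence
\[
\Var X\ge n\mu(f^2)(1-nt_a)\ge\tfrac34\,nt_{a+L}\ge\tfrac3{64}.
\]
The assumed guarantee gives $\Var X=O(u^D/L)$. So $L=O(u^D)$ and $H\le\ell_0+O(\log^{D+1}(1/t))$. This is the condition in (a), for any $0<c<1/(D+1)$.

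\head{The Lower Bound in (b).} Put $n_1=2\cdot4^dn$. Choose $H=O(\log n)$ with $m_\mu(2^{-H})\le t:=1/(2Hn_1)$. Consider the maximal dyadic intervals whose mass under the first marginal is at most $t$. They partition $[0,1)$, and their levels lie between $1$ and $H$.

Their parents have mass greater than $t$, so each level has at most $2/t$ of them. Those of mass less than $t/(4H)$ thus carry total mass at most $1/2$. At some level $j$, the others carry mass at least $1/(2H)$, and so number at least $1/(2Ht)=n_1$. For $\bj=(j,0,\dots,0)$ we obtain
\[
\Phi_{n_1}\ge\mu_{\bj,n_1}\ge\frac{t}{4H}\gtrsim\frac1{n\log^2n},
\]
and Theorem~\ref{thm:lower} applies.

\head{Proof of (c).} Put $L=\log_2(4n)$. Let $\mu$ be uniform on the $2n$ cubes of side $4^{-L}$ centered at the points $\frac m{2n}(1,\dots,1)$, for $0\le m<2n$. A slab of width $\delta$ meets at most $2n\delta+2$ cubes, so
\[
m_\mu(\delta)\le\delta+n^{-1}\min(1,4^L\delta)\le9\sqrt\delta .
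\]
For signs $\xi_m$, let
\[
f_\xi(\bz)=\sum_m\xi_m\prod_{i\in[d]}\psi_{L,L}\Bigl(\bz_i-\frac m{2n}\Bigr).
\]
The $2n$ terms have disjoint supports, and $\mu(f_\xi)=\frac1{2n}\sum_m\xi_m$. As in Section~\ref{sec:lower}, independent uniform signs force an expected error $\gtrsim n^{-1/2}$ on any algorithm with $n$ evaluations.

Expanding the products gives $f_\xi=L^{-d}\sum_{\bj\in\{L,\dots,2L-1\}^d}g_{\bj}$, where $g_{\bj}$ is a signed sum of $2n$ disjoint bumps of shape $\bj$. Lemma~\ref{lem:orth} applies with $A\lesssim\sqrt n$, and yields $\|f_\xi\|_\omega^2\lesssim nL^{-d}$. After normalizing, the error is $\gtrsim L^{d/2}/n$. This completes the proof of Theorem~\ref{thm:so}. \hfill$\square$

\begin{thebibliography}{BDGL18}
\small

\bibitem[ABN18]{ABN18} C.~Aistleitner, D.~Bilyk and A.~Nikolov. Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2016}. Springer, 2018.

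\bibitem[AD14]{AD14} C.~Aistleitner and J.~Dick. Low-discrepancy point sets for non-uniform measures. \emph{Acta Arith.}, 163, 2014.

\bibitem[Alp93]{Alp93} B.~Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24, 1993.

\bibitem[Bak59]{Bak59} N.~S.~Bakhvalov. On the approximate calculation of multiple integrals. \emph{Vestnik MGU}, 4, 1959.

\bibitem[Ban19]{Ban19} N.~Bansal. On a generalization of iterated and randomized rounding. In \emph{STOC}, 2019.

\bibitem[BDGL18]{BDGL18} N.~Bansal, D.~Dadush, S.~Garg and S.~Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. In \emph{STOC}, 2018.

\bibitem[BJ25]{BJ25} N.~Bansal and H.~Jiang. Quasi-Monte Carlo beyond Hardy--Krause. In \emph{SODA}, 2025.

\bibitem[BRS26]{BRS26} E.~Bandoni, C.~Robert and J.~Stoehr. Rate-optimal randomised kernel quadrature. arXiv:2605.18134, 2026.

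\bibitem[BS67]{BS67} M.~Sh.~Birman and M.~Z.~Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.

\bibitem[CJJ26]{CJJ26} J.~Chen, A.~V.~Jha and H.~Jiang. A simpler analysis of the Bansal--Jiang quasi-Monte Carlo algorithm via Haar wavelets. arXiv:2608.27986, 2026.

\bibitem[DM15]{DM15} S.~Dereich and T.~M\"uller-Gronbach. Quadrature for self-affine distributions on $\R^d$. \emph{Found. Comput. Math.}, 15, 2015.

\bibitem[DM24]{DM24} R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[DT04]{DT04} J.-C.~Deville and Y.~Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika}, 91, 2004.

\bibitem[EJJ26]{EJJ26} E.~Ezeunala, A.~V.~Jha and H.~Jiang. Quasi-Monte Carlo beyond Hardy--Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921, 2026.

\bibitem[Hin10]{Hin10} A.~Hinrichs. Optimal importance sampling for the approximation of integrals. \emph{J. Complexity}, 26, 2010.

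\bibitem[HOL22]{HOL22} S.~Hayakawa, H.~Oberhauser and T.~Lyons. Positively weighted kernel quadrature via subsampling. In \emph{NeurIPS}, 2022.

\bibitem[KN17]{KN17} D.~Krieg and E.~Novak. A universal algorithm for multivariate integration. \emph{Found. Comput. Math.}, 17, 2017.

\bibitem[KN22]{KN22} M.~Kesseb\"ohmer and A.~Niemann. Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. \emph{J. Funct. Anal.}, 283, 2022.

\bibitem[LL12]{LL12} C.~Litterer and T.~Lyons. High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.}, 22, 2012.

\bibitem[LM15]{LM15} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44, 2015.

\bibitem[Nov88]{Nov88} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349. Springer, 1988.

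\bibitem[NSU26]{NSU26} S.~Neumayer, M.~Sch\"afer and T.~Ullrich. Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

\bibitem[Ull17]{Ull17} M.~Ullrich. A Monte Carlo method for integration of multivariate smooth functions. \emph{SIAM J. Numer. Anal.}, 55, 2017.

\bibitem[Ull26]{Ull26} M.~Ullrich. Discrepancy and numerical integration for the worst measure. arXiv:2611.37951, 2026.

\end{thebibliography}

\appendix
\section{Comparison with the Classical Function Spaces}\label{app:classes}

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
Taylor's formula on each dyadic interval gives $\|(I-P_j)g\|_p\lesssim2^{-aj}\|g^{(a)}\|_p$ for $0\le a\le r$. For $j\ge1$, the same bound follows for $P_j-P_{j-1}$. Applying it in one coordinate at a time yields
\begin{equation}\label{eq:jackson}
\|\Delta_{\bj}f\|_p\lesssim2^{-\langle\alpha,\bj\rangle}\|\partial^\alpha f\|_p
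\end{equation}
for all $\alpha\in\{0,\dots,r\}^d$ such that $\alpha_i=0$ whenever $\bj_i=0$.

For (a), condition (i) of Definition~\ref{def:type} is \eqref{eq:jackson} with $\alpha_i=s$ whenever $\bj_i>0$. For (b), take $\alpha=s\mathbf e_i$ for a largest entry $\bj_i$, or $\alpha=\mathbf 0$ if $\bj=\mathbf 0$. In both cases, condition (ii) holds because $2^{\langle\alpha,\bj\rangle}\le\omega_{\bj}$ for every $\alpha$ in the definition of the class.

For (c), the hypothesis on $\omega$ gives, for all shapes $\bj$ and $\bm$,
\begin{equation}\label{eq:doubling}
\omega_{\bj}\le\omega_{\bm}\prod_{i\in[d]}2^{r(\bj_i-\bm_i)_+}.
\end{equation}
Split the Fourier series of $f$ into $2^d$ parts according to the set $S=\{i:\bm(\bk)_i<\bj_i\}$. Apply \eqref{eq:jackson} to each part with $\alpha=r\mathbf 1_S$. By Parseval's identity,
\begin{equation}\label{eq:fourier}
\|\Delta_{\bj}f\|_2^2\lesssim\sum_{\bk}|\widehat f_{\bk}|^2\prod_{i\in[d]}4^{-r(\bj_i-\bm(\bk)_i)_+}.
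\end{equation}
Together with \eqref{eq:doubling}, this proves (i). Exchanging $\bj$ and $\bm$ in \eqref{eq:doubling} gives $\omega_{\bm(\bk)}\le\omega_{\bj}\prod_i\max(1,|\bk_i|2^{-\bj_i})^r$. Hence
\[
\|g\|_\omega^2\le\omega_{\bj}^2\sum_{\alpha\in\{0,r\}^d}4^{-\langle\alpha,\bj\rangle}\|\partial^\alpha g\|_2^2,
\]
which proves (ii).

For the last claim, subtract the mean of $f$, multiply \eqref{eq:fourier} by $2^{|\bj|}$, and sum over $\bj$. In each coordinate, $\sum_{j\ge0}2^j4^{-r(j-m)_+}\lesssim2^m$, so the total is $O(\so(f)^2)$.
\end{proof}

\end{document}
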